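# True and Provable Bounds of Probabilistic Scanning Programs: An Exact Characterisation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Probabilistic trace abstraction bounds the violation probability of a program by the value of a finite Markov decision process. We determine which bounds can be obtained in this way for *scanning programs*, which read the digits of one integer, toss fair coins, and otherwise have finite memory. The pairs (violation probability, infimum of the provable bounds) are exactly $(0,0)$ and the pairs $0<a\le b\le 1$ with $a$ lower semicomputable and $b$ upper semicomputable. For trace abstraction, the programs contain an effect-free inner loop that shows the unread digits in the trace. The same characterisation holds without this loop for predicate abstraction, and for finite abstractions of non-deterministic recursive programs with finite data. Our construction also shows that no terminating verifier, whatever its method, accepts all scanning programs with a finite-state proof of the bound $0.01$ and rejects all those that fail with probability above $0.99$. In contrast, for these programs it is decidable whether some bound below $1$ is provable.

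## 1 Introduction

A standard way to verify an infinite-state probabilistic program is to replace it by a finite Markov decision process (MDP) with more behaviours, and to refine this MDP until its value is small enough [14, 15]. The goal is a judgement
$$\vdash_\beta \{\varphi_e\}\ P\ \{\varphi_f\},$$
which says that, from every state satisfying $\varphi_e$, the program $P$ terminates in a state violating $\varphi_f$ with probability at most $\beta$.

Trace abstraction [13] was brought to this problem by Smith et al. [24] and, in a different style, by Li, Han and He [17]. The rule ProbTA of [17] covers the traces of $P$ by two finite automata. One accepts only non-violating traces. The other, the *violating module*, must have violation probability at most $\beta$. The rule is complete because $P$ can serve as its own violating module. The algorithm of [17], however, checks a stronger premise: it forgets the meaning of the statements and evaluates the module as a finite MDP. Its authors point out that refinement may fail to lower this value, and that the algorithm may not terminate.

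In this paper, we ask how much of this is a matter of finding better refinements. Let $\mathrm{val}(P)$ be the violation probability, and let $\mathrm{ta}(P)$ be the infimum of the MDP values of all violating modules. How are these two numbers related? Can some terminating method prove at least what a finite module proves?

For unrestricted programs, undecidability is inherited from ordinary verification and says nothing about probability. We therefore consider *scanning programs*, which run a probabilistic finite automaton on the digits of their input. They always terminate, and their ordinary safety problem is reachability in a finite graph. It is known that $\mathrm{val}$ cannot be approximated for them [5, 19]. The proofs of that result compare exponentially small probabilities, which a finite abstraction cannot do. One could therefore hope that $\mathrm{ta}$, or at least some number between $\mathrm{val}$ and $\mathrm{ta}$, can be computed from the program.

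We show that neither is possible. Counterexamples approximate $\mathrm{val}$ from below, proofs approximate $\mathrm{ta}$ from above, and $\mathrm{val}\le\mathrm{ta}$. When $\mathrm{val}>0$, *these are the only constraints on the two numbers*.

Our main contributions are as follows.

- We give exact formulas for $\mathrm{val}$ and $\mathrm{ta}$ on a family of scanning programs. The first depends on the cheapest finite word of a weighted automaton, and the second also on its cheapest infinite word (Theorem 4.5).
- We characterise all pairs $(\mathrm{val},\mathrm{ta})$ of scanning programs. The result also covers arbitrary finite abstractions of scanning programs and of recursive programs with finite data (Theorem 5.4).
- We show that provable and refutable scanning programs are recursively inseparable, even with the gap $(\varepsilon,1-\varepsilon)$. Whether $\mathrm{ta}=\mathrm{val}$ is $\Pi^0_2$-complete (Corollaries 6.1 and 6.2).
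- We show that, for the same programs, it is decidable whether some bound below $1$ is provable (Theorem 6.4).

Section 2 explains the mechanism on an example, and Section 3 gives the definitions. Section 4 derives the formulas, Section 5 proves the characterisation, and Section 6 draws the algorithmic consequences. Section 7 discusses related work and Section 8 concludes.

## 2 Motivating Example

### 2.1 A Bound That Refinement Cannot Reach

**Example 2.1.** The following program takes a list $C$ of natural numbers and plays one round for each entry.

```
for each n in C do
      ( if  n fresh coins all show heads then stop safely )
    ⊕ ( if 2n fresh coins all show heads then (violate ⊕ stop safely) )
done;
stop safely
```

Here $\oplus$ is a fair choice. A round violates with probability $4^{-n}/4$ and stops safely with probability $2^{-n}/2+4^{-n}/4$. The odds against violation are $1+2^{n+1}\ge3$. So the violation probability is $1/4$, approached by long lists of zeros.

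The coin in `violate ⊕ stop safely` alone proves the bound $1/2$. No finite abstraction does better. Such an abstraction assigns an inductive upper bound to every configuration, and it uses only finitely many numbers. Let $c$ be the largest number used at the start of a round, say with remaining list $C_0$, and suppose $c<1/2$. Put a large $n$ in front of $C_0$.

- The number on the left branch is at least $c-c2^{-n}$. As there are only finitely many numbers, it is at least $c$ for large $n$.
- The number on the right branch is at least $c+4^{-n}(1/2-c)$, which exceeds $c$.

Their average exceeds $c$, a contradiction.

### 2.2 Discussion

The two summands of $1+2^{n+1}$ behave differently. The summand $1$ is decided near the end of a round, and an abstraction can use it. The summand $2^{n+1}$ is decided at the start of the round, and it is lost when the round is long.

So an abstraction sees the odds accumulate as a round is read *backwards from its end*, and it must be prepared for this reading never to finish. We will design rounds whose backward reading is a computation that pays into the odds as it goes. Halting computations will determine the true probability, and an infinite computation will determine the best provable bound.

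## 3 Preliminaries

***Systems.*** A program with a specification defines a *system*: a set of configurations, some of them initial. A configuration is of one of three kinds. A *final* configuration is either violating or not. A *choice* configuration has finitely many successors. A *coin* configuration has a left and a right successor. A *move* is the Dirac distribution on a successor of a choice configuration, or the fair distribution on the successors of a coin configuration. We write $\mathrm{val}(P)$ for the supremum, over initial configurations and strategies, of the probability of reaching a violating configuration.

***Finite Abstraction.*** A *finite abstraction* of a system is a finite MDP, with initial and target states, that simulates it [23]. That is, there is a relation $\preceq$ between configurations and states such that:

1. every initial configuration is related to an initial state;
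2. violating configurations are related only to target states;
3. if $s\preceq\ell$, then every move of $s$ has a coupling, supported in $\preceq$, with the distribution of some action of $\ell$.

Its *bound* is the maximal probability of reaching a target from an initial state. We write $\mathrm{abs}(P)$ for the infimum of these bounds. The quotient by a finite partition that separates violating configurations from the others is an example, so predicate abstraction is covered, with arbitrary predicates.

***ProbTA.*** A *violating module* is a deterministic finite automaton over the statement labels of $P$ that accepts the trace of every violating execution. As in [17], it is read as an MDP. The two labels of a fair choice form one action, every other label is a Dirac action, and missing edges lead to a dead location. A *ProbTA proof of $\beta$* is a violating module whose maximal acceptance probability is at most $\beta$. The remaining traces of $P$ form the certified module. We write $\mathrm{ta}(P)$ for the infimum of the $\beta$ that have such a proof.

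A violating module is a finite abstraction: relate $s$ to $\ell$ if some execution reaches $s$ with a trace that leads the module to $\ell$. This remains true with the initial split conditions of [17], which merely give the MDP several initial states. Hence $\mathrm{abs}(P)\le\mathrm{ta}(P)$, with or without split conditions.

***Scanning Programs.*** A *probabilistic automaton* is a tuple $\mathcal A=(S,\Gamma,(M_\sigma)_{\sigma\in\Gamma},q_0,F)$. Here $S$ and $\Gamma$ are finite, $q_0\in S$, $F\subseteq S$, and each $M_\sigma$ is a stochastic matrix with dyadic rational entries. For a word $w$, let $M_w$ be the product of the matrices of its letters. Choose functions $\delta_1,\dots,\delta_{2^r}$ with $M_\sigma(q,q')=2^{-r}|\{i:\delta_i(q,\sigma)=q'\}|$. The *scanning program* $P_{\mathcal A}$ is the following, where $C$ and $D$ hold words.

```
   { True }
1  X := q0;
2  while C ≠ ε do
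3      D := C;  while D ≠ ε do (case head(D) of σ ∈ Γ: D := tail(D)) done;
4      X := δ_1(X, head(C)) ⊕ ... ⊕ X := δ_{2^r}(X, head(C));
5      C := tail(C)
6  done
   { X ∉ F }
```

Line 4 is a balanced tree of fair choices. For $\Gamma=\{0,1\}$ this is an integer program: read $C\neq\varepsilon$ as $C>1$, `head` as `mod 2` and `tail` as `div 2`.

Line 3 has no effect on the result. It puts the unread input into the trace, through the labels `assume head(D) = σ`, so that a violating module can see it. The *one-pass program* $P^-_{\mathcal A}$ is obtained by deleting line 3.

***Recursive Programs.*** By a *recursive program* we mean one with finite data, fair choice $\oplus$ and non-deterministic choice $\circledast$. Its system is the configuration graph of a pushdown automaton, and we may assume one initial configuration. Following Etessami and Yannakakis [6], an automaton $\mathcal A$ gives the recursive program $R_{\mathcal A}$ with postcondition $X\notin F$ and the single procedure
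$$p:\quad X:=q_0\ \ \circledast\ \ \mathop{\circledast}_{\sigma\in\Gamma}\Big(p();\ \big(X:=\delta_1(X,\sigma)\oplus\dots\oplus X:=\delta_{2^r}(X,\sigma)\big)\Big).$$
The calls choose a word and the returns read it. All three programs $P_{\mathcal A}$, $P^-_{\mathcal A}$ and $R_{\mathcal A}$ have violation probability
$$\mathrm{val}(\mathcal A)=\sup_{w\in\Gamma^*}(M_w\mathbf 1_F)(q_0).$$

***Semicomputable Reals.*** A real is *lower* (*upper*) *semicomputable* if it is the limit of a computable non-decreasing (non-increasing) sequence of rationals.

***Notations.*** Vectors are compared componentwise, $\bar u$ is the reversal of the word $u$, and $1/(1+\infty)=0$.

## 4 The Limit of Finite Abstraction

In this section, we first replace abstractions by numerical certificates. We then define a family of automata on which the best certificates can be described exactly.

### 4.1 Certificates

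A *step certificate* for a system is a function $f$ from configurations to $[0,1]$ with finite range. It must be $1$ on violating configurations, and $f(s)$ must be at least the expectation of $f$ under every move of $s$. Its *bound* is its maximum over initial configurations. The following lemma is a routine form of fixed-point induction.

**Lemma 4.1.** *A system has a finite abstraction with bound at most $\beta$ if and only if it has a step certificate with bound at most $\beta$. If the abstraction has at most $n$ states, the certificate can be chosen with values in a finite set $G_n\subset\mathbb Q$ computable from $n$.*

*Proof.* Let $v(\ell)$ be the maximal reachability probability from a state $\ell$ of the abstraction. Put $f(s)=\min(\{v(\ell):s\preceq\ell\}\cup\{1\})$. If $s\preceq\ell$, the coupling shows that the expectation of $f$ under a move of $s$ is at most the expectation of $v$ under an action of $\ell$. That expectation is at most $v(\ell)$. So $f$ is a step certificate, and its bound is at most that of the abstraction.

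Conversely, given $f$, partition the configurations by their value and by whether they are violating. Give each block the images of the moves of its members as actions. On this quotient MDP, $f$ is a pre-fixed point of the Bellman operator. It therefore dominates the maximal reachability probabilities.

Applying both constructions to an abstraction with at most $n$ states gives one with at most $n+2$ states and probabilities in $\{0,\frac12,1\}$. There are finitely many such MDPs, and their values are computable rationals. Let $G_n$ consist of these values and $1$, and apply the first construction again. ∎

A *certificate for $\mathcal A$* is a map $f:\Gamma^*\to[0,1]^S$ with finite range such that
$$f(\varepsilon)\ge\mathbf 1_F,\qquad f(\sigma w)\ge M_\sigma f(w)\quad(\sigma\in\Gamma,\ w\in\Gamma^*).\tag{1}$$
Its bound is $\max_w f(w)(q_0)$. Even without finite range, (1) implies $f(vw)\ge M_vf(w)$ and $f(w)\ge M_w\mathbf 1_F$.

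**Lemma 4.2.** *The following are equivalent.*

1. *$\mathcal A$ has a certificate with bound at most $\beta$.*
2. *$P_{\mathcal A}$ has a ProbTA proof of $\beta$.*
3. *One, or equivalently each, of $P_{\mathcal A}$, $P^-_{\mathcal A}$, $R_{\mathcal A}$ has a finite abstraction with bound at most $\beta$.*

*Proof.* We have seen that the second statement implies the third for $P_{\mathcal A}$.

Assume the third for one of the programs, and take a step certificate. For $P_{\mathcal A}$ or $P^-_{\mathcal A}$, let $f(w)(q)$ be its value at line 2 with $X=q$, $C=w$ and $D=\varepsilon$. For $R_{\mathcal A}$, let it be the value just after a return, with $X=q$ and with $w$ the word still to be read. Following one iteration gives (1). Each such configuration with $q=q_0$ is reached from an initial one without coins, so the bound is at most $\beta$.

Now assume the first statement, with certificate $f$. Define a step certificate for $P_{\mathcal A}$ or $P^-_{\mathcal A}$ as follows:

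- $\min(\beta,1)$ at line 1, and $f(C)(X)$ at lines 2 and 3;
- within line 4, the mean of $f(\mathrm{tail}\,C)(\delta_i(X,\mathrm{head}\,C))$ over the branches $i$ still possible;
- $f(\mathrm{tail}\,C)(X)$ at line 5, and $\mathbf 1_F(X)$ at the end.

The unreachable configurations inside the body with $C=\varepsilon$ get the value $1$. For $R_{\mathcal A}$, use $\min(\beta,1)$ while calls are being made, and the same values as above during the returns. Lemma 4.1 gives the third statement for each program.

It remains to build a violating module. Let $G$ consist of $0$, $1$ and all entries of $f$. For $y\in G^S$, let $\rho_\sigma(y)$ be $M_\sigma y$ rounded up componentwise into $G$. Put $g(\varepsilon)=\mathbf 1_F$ and $g(\sigma w)=\rho_\sigma(g(w))$. By induction $g\le f$. A finite automaton reading $w$ from left to right can compute $g(w)$, by remembering the composite of the maps $\rho_\sigma:G^S\to G^S$.

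The module follows the control flow of $P_{\mathcal A}$. It stores a state $q$, initially $q_0$, and a vector $y\in G^S$, initially undefined.

- In line 3 it reads a word $v$ off the labels. It blocks if $v$ is empty, or if $y$ is defined and $g(v)\ne y$. Otherwise $v=\sigma v'$, and it stores $\sigma$ and sets $y:=g(v')$.
- In branch $i$ of line 4 it sets $q:=\delta_i(q,\sigma)$.
- On leaving the outer loop it accepts if $q\in F$ and $y$ is undefined or equals $\mathbf 1_F$.

In a real execution, a defined $y$ equals $g(C)$ at line 2. So every violating trace is accepted.

We now assign numbers to the locations. Assign $1$ to the accepting location and $0$ to the dead one. Elsewhere assign $\beta$ while $y$ is undefined, the mean of $y(\delta_i(q,\sigma))$ over the remaining branches within line 4, and $y(q)$ otherwise. We claim that no action increases this number in expectation. Only two cases need checking. At the end of line 3 the number becomes $(M_\sigma g(v'))(q)\le g(v)(q)$. The right side is the old $y(q)$ if $y$ was defined, and is $g(v)(q_0)\le\beta$ otherwise. Just before acceptance the number is either $\mathbf 1_F(q)=1$ or $\beta\ge g(\varepsilon)(q_0)=1$. Hence the maximal acceptance probability is at most $\beta$. ∎

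Thus $\mathrm{ta}(P_{\mathcal A})=\mathrm{abs}(P_{\mathcal A})=\mathrm{abs}(P^-_{\mathcal A})=\mathrm{abs}(R_{\mathcal A})$. We denote this number by $\mathrm{abs}(\mathcal A)$.

**Lemma 4.3.** *Given a recursive program $R$, a finite set $G\subset\mathbb Q$ and a rational $\beta$, it is decidable whether $R$ has a step certificate with values in $G$ and bound at most $\beta$. Moreover, uniformly in $R$, $\mathrm{abs}(R)$ is upper semicomputable and $\mathrm{val}(R)$ is lower semicomputable.*

*Proof.* Such a certificate is a partition into $|G|$ sets that satisfies conditions on each configuration and its successors. Its existence is a monadic second-order (MSO) sentence, and MSO is decidable on pushdown graphs [22]. By Lemma 4.1, enumerating all $G$ and $\beta$ approximates $\mathrm{abs}(R)$ from above. The finite-horizon violation probabilities approximate $\mathrm{val}(R)$ from below. ∎

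### 4.2 Meters

**Definition 4.4 (Meter).** A *meter* $\mathfrak m$ over a non-empty finite alphabet $\Sigma$ consists of a column vector $x_0$ of some dimension $d$, a $d\times d$ matrix $E_\sigma$ and a row vector $p_\sigma$ for each $\sigma\in\Sigma$, and a row vector $p_{\rm end}$. All entries are non-negative dyadic rationals. We put $x(\varepsilon)=x_0$, $\mathrm{cost}(\varepsilon)=0$, and
$$x(u\sigma)=E_\sigma x(u),\qquad \mathrm{cost}(u\sigma)=\mathrm{cost}(u)+p_\sigma x(u),\qquad \mathrm{total}(u)=\mathrm{cost}(u)+p_{\rm end}\,x(u).$$

So a meter has $d$ registers, updates them linearly, charges for each letter, and adds a closing charge. We associate two numbers with it:
$$\alpha(\mathfrak m)=\inf_{u\in\Sigma^*}\mathrm{total}(u),\qquad \omega(\mathfrak m)=\sup_{t\in\mathbb N}\ \min_{u\in\Sigma^t}\mathrm{cost}(u).$$

We turn $\mathfrak m$ into a probabilistic automaton $\mathcal A_{\mathfrak m}$ over $\Gamma=\Sigma\uplus\{\triangleright,\triangleleft\}$. Its states are $\mathsf{idle}$, $\mathsf{main}$, $1,\dots,d$, and two absorbing states $\mathsf{bad}$ and $\mathsf{good}$. We take $q_0=\mathsf{idle}$ and $F=\{\mathsf{bad}\}$. The transitions are in the table below. All remaining probability from a non-absorbing state goes to $\mathsf{idle}$.

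| letter | from | to |
|---|---|---|
| $\triangleright$ | any non-absorbing state | $\mathsf{main}$ with probability $\lambda$; $j$ with probability $\lambda p_{\rm end}(j)$ |
| $\sigma\in\Sigma$ | $\mathsf{main}$ | $\mathsf{main}$ with probability $\lambda$; $j$ with probability $\lambda p_\sigma(j)$ |
| $\sigma\in\Sigma$ | $i$ | $j$ with probability $\lambda E_\sigma(i,j)$ |
| $\triangleleft$ | $\mathsf{main}$ | $\mathsf{bad}$ with probability $\lambda$ |
| $\triangleleft$ | $j$ | $\mathsf{good}$ with probability $\lambda x_0(j)$ |

Here $\lambda$ is a power of $1/2$ so small that, for each letter and source state, the listed probabilities sum to at most $1/2$.

Let $u\in\Sigma^*$. After reading $\bar u\triangleleft$, the automaton is in $\mathsf{idle}$, $\mathsf{bad}$ or $\mathsf{good}$. From $\mathsf{idle}$ it stays in $\mathsf{idle}$, and from a state $j$ it cannot reach $\mathsf{bad}$. Since $\overline{u\sigma}=\sigma\bar u$, induction on $|u|$ gives
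$$\begin{gathered}M_{\bar u\triangleleft}(j,\mathsf{good})=\lambda^{|u|+1}x(u)_j\le2^{-|u|},\\ M_{\bar u\triangleleft}(\mathsf{main},\mathsf{bad})=\lambda^{|u|+1},\qquad M_{\bar u\triangleleft}(\mathsf{main},\mathsf{good})=\lambda^{|u|+1}\mathrm{cost}(u).\end{gathered}\tag{2}$$
Hence, for a *round* $\triangleright\bar u\triangleleft$ and any non-absorbing state $q$,
$$M_{\triangleright\bar u\triangleleft}(q,\mathsf{bad})=\lambda^{|u|+2},\qquad M_{\triangleright\bar u\triangleleft}(q,\mathsf{good})=\lambda^{|u|+2}\,\mathrm{total}(u).\tag{3}$$

### 4.3 The Two Formulas

**Theorem 4.5.** *For every meter $\mathfrak m$, with $\alpha=\alpha(\mathfrak m)$ and $\omega=\omega(\mathfrak m)$,*
$$\mathrm{val}(\mathcal A_{\mathfrak m})=\frac1{1+\alpha},\qquad \mathrm{abs}(\mathcal A_{\mathfrak m})=\frac1{1+\min(\alpha,\omega)}.$$
*The second number is approached by certificates $f$ for which $f(w)$ depends only on a prefix of $w$ of bounded length.*

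*Proof.* *Lower bound on val.* By (3), repeating the round $\triangleright\bar u\triangleleft$ reaches $\mathsf{bad}$ with probability tending to $1/(1+\mathrm{total}(u))$. So $\mathrm{abs}\ge\mathrm{val}\ge1/(1+\alpha)$.

*Upper bounds.* Let $1/(1+\alpha)\le c\le1$. Let $y$ be the vector with $y(\mathsf{bad})=1$, $y(\mathsf{good})=0$ and all other entries $c$. For $t\in\mathbb N\cup\{\infty\}$ define
$$f_t(w)=\begin{cases}M_{\bar u\triangleleft}\,y&\text{if $w$ begins with $\bar u\triangleleft$, where $u\in\Sigma^*$ and $|u|\le t$,}\\ y&\text{otherwise.}\end{cases}$$
Call $w$ *near* in the first case. All these vectors agree with $y$ on $\mathsf{idle}$, $\mathsf{bad}$ and $\mathsf{good}$. Also $f_t(\varepsilon)=y\ge\mathbf 1_F$, and $M_\sigma y=y$ for $\sigma\ne\triangleleft$. We check $f_t(\sigma w)\ge M_\sigma f_t(w)$ in five cases.

1. If $\sigma=\triangleleft$, both sides equal $M_\triangleleft y$.
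2. If $\sigma\neq\triangleleft$ and $w$ is not near, both sides equal $y$.
3. If $\sigma=\triangleright$ and $w$ is near, the left side is $y$. By (3), each non-absorbing entry of the right side is $c+\lambda^{|u|+2}(1-c-c\cdot\mathrm{total}(u))\le c$.
4. If $\sigma\in\Sigma$ and $w$ is near with $|u|<t$, the two sides are equal by definition.
5. If $\sigma\in\Sigma$ and $w$ is near with $|u|=t$, the left side is $y$, so it suffices that $f_t(w)\le y$. By (2), this holds if $c\,(1+\mathrm{cost}(u))\ge1$.

For $t=\infty$ the last case does not occur. So $f_\infty$ satisfies (1), and $\mathrm{val}\le1/(1+\alpha)$.

If also $c>1/(1+\omega)$, there is a finite $t$ with $c\,(1+\mathrm{cost}(u))\ge1$ for all $u\in\Sigma^t$. Then $f_t$ is a certificate with bound $c$, and it depends only on the first $t+1$ letters. This gives the upper bound on $\mathrm{abs}$ when $\omega>0$. When $\omega=0$, use the constant certificate $1$.

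*Lower bound on abs.* Let $f$ be a certificate with bound $c$, and suppose $c<1/(1+\omega)$. As the range is finite, $c=f(w_0)(\mathsf{idle})$ for some word $w_0$. For the same reason, there is a $t$ such that no entry of $f$ lies in $[c-2^{-t},c)$. Choose $u\in\Sigma^t$ with $\mathrm{cost}(u)\le\omega$, and let $z=f(\bar u\triangleleft w_0)$. Since $z\ge M_{\bar u\triangleleft}f(w_0)$ and $f(w_0)(\mathsf{bad})=1$, (2) gives
$$z(\mathsf{idle})\ge c,\qquad z(j)\ge c-2^{-t},\qquad z(\mathsf{main})\ge c+\lambda^{t+1}(1-c-c\omega)>c .$$
By the choice of $t$, we even have $z(j)\ge c$ for all $j$. The letter $\triangleright$ leads from $\mathsf{idle}$ only to non-absorbing states, and to $\mathsf{main}$ with positive probability. Therefore $f(\triangleright\bar u\triangleleft w_0)(\mathsf{idle})>c$, which contradicts the definition of $c$. ∎

## 5 Realising Every Pair

It remains to prescribe $\alpha$ and $\omega$. A meter cannot check a computation exactly. It can, however, make the honest encoding of a computation the cheapest one, and make every incorrect computation expensive.

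### 5.1 Priced Machines

A *priced machine* is a finite graph with an initial vertex and a halting vertex that has no outgoing edges. Its edges are *instructions*, which act on two counters, a *price* $\pi$ and a *bill*. An instruction may first test one counter for zero. It then adds a vector $\nu\in\{-1,0,1\}^2$ to the counters. It may also do one of three things: reset $\pi$ to $1$, halve $\pi$, or *pay*, which adds $\pi$ to the bill.

On input $n$ the counters start at $(n,0)$, the price at $1$ and the bill at $0$. A *run* is a path from the initial vertex on which all tests succeed and the counters stay non-negative.

**Fact 5.1.** *There is a fixed priced machine $\mathcal U$ with the following property. From algorithms for dyadic sequences $0\le s_0\le s_1\le\dots\le r_1\le r_0$, one can compute an input on which $\mathcal U$ has exactly one infinite run. The bill of this run tends to $\sup_is_i$, and the bills of the halting runs are exactly the numbers $r_i$.*

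*Proof.* A universal counter machine, given the algorithms, works in stages. In stage $i$ it computes $s_i$ and $r_i$ and raises the bill to $s_i$. It then chooses either to continue, or to raise the bill to $r_i$ and halt. To pay $m/2^k$, it resets the price, halves it $k$ times and pays $m$ times. Minsky's simulation by two counters [20] is deterministic, so it preserves the choices and the operations on the price. ∎

### 5.2 From Machines to Meters

**Theorem 5.2.** *From algorithms for dyadic sequences $0<\omega_0\le\omega_1\le\dots\le\alpha_1\le\alpha_0$, one can compute a meter $\mathfrak m$ with $\omega(\mathfrak m)=\sup_i\omega_i$ and $\alpha(\mathfrak m)=\inf_i\alpha_i$. Its alphabet and dimension do not depend on the sequences.*

We give the construction and a lemma, and then prove the theorem.

***Constants.*** Choose powers of two $\theta\le\omega_0$ and $H>\alpha_0$, allowing negative exponents. Let $n$ be the input given by Fact 5.1 for $s_i=\omega_i-\theta$ and $r_i=\alpha_i-\theta$. Put
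$$\eta_k=\frac{\theta\,2^{-k}}8,\qquad h=\log_2\frac H{\eta_0},\qquad K=\sum_{j\ge1}2^{-j}(1+n+j)(h+j).$$
Both $h$ and $K=(1+n)h+2(1+n+h)+6$ are positive integers.

***Encoding.*** The letters are the instructions of $\mathcal U$, four letters $\mathtt b_1,\dots,\mathtt b_4$, and a terminator $\#$. A *step* is a word
$$I\ \mathtt b_1^{\ell(1)}\,\mathtt b_2^{\ell(2)}\,\mathtt b_3^{\ell(3)}\,\mathtt b_4^{\ell(4)}\ \#$$
with an instruction $I$ and a vector $\ell\in\mathbb N^4$. A word is *well formed* if it is a prefix of a sequence of steps whose instructions form a path from the initial vertex. We write $I_k$ and $\ell_k$ for the data of step $k\ge1$, and put $\ell_0=(4K,4Kn,0,0)$.

We read $\ell$ as $(e,y^1,y^2,z)$. Here $e$ is a unit that doubles at every step, $y^i/e$ represents counter $i$, and $z$ serves the zero test. For an instruction $I$ with vector $\nu$, define the linear map
$$T_I(e,y^1,y^2,z)=\big(2e,\ 2(y^1+\nu_1e),\ 2(y^2+\nu_2e),\ z'\big),$$
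where $z'=-y^i$ if $I$ tests counter $i$, and $z'=0$ if it has no test. The *target* of step $k$ is $L_k=T_{I_k}\ell_{k-1}\in\mathbb Z^4$. Its *deviation* is $\Delta_k=\ell_k-L_k$.

***Charges.*** In step $k$ the meter charges as follows.

- The letter $I_k$ costs $\eta_k\sum_i2^{-L_k(i)}$.
- The $(m+1)$-st letter $\mathtt b_i$ costs $\eta_k2^{m-L_k(i)}$.
- The letter $\#$ costs $\eta_k\sum_i2^{-\Delta_k(i)}$, plus the current price if $I_k$ pays.

Since $2^{-L}+\sum_{m=0}^{\ell-1}2^{m-L}=2^{\ell-L}$, a complete step costs its payment plus
$$\eta_k\sum_{i=1}^4\big(2^{\Delta_k(i)}+2^{-\Delta_k(i)}\big)\ \ge\ 8\eta_k=\theta2^{-k},\tag{4}$$
with equality when $\Delta_k=0$. The term $2^{\Delta_k(i)}$ is collected while the block is being read, so a block that never ends has infinite cost.

The first letter that makes a word ill formed costs $H$, and later letters are free. The closing charge is $\theta2^{-k}$ if the word is well formed and consists of $k$ complete steps that end in the halting vertex. Otherwise it is $H$.

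***Registers.*** We check that these charges define a meter. Let $k$ be the number of the current or last step. Let $m\in\mathbb N^4$ count the letters $\mathtt b_i$ read in that step. Initially $k=0$ and $m=L_0=\ell_0$. The registers hold $1$, $\pi$, $\eta_k$, and
$$A_i^\pm=\eta_k\,2^{\pm(m(i)-L_k(i))},\qquad B^\pm_{J,i}=\eta_{k+1}\,2^{\pm(T_Jm)(i)}$$
for $1\le i\le4$ and all instructions $J$. They are updated as follows.

- An instruction $I$ charges $\sum_iB^-_{I,i}$. Simultaneously it sets $A^\pm_i:=B^\mp_{I,i}$, sets every $B$-register to $\eta_k/4$, and halves $\eta_k$.
- A letter $\mathtt b_i$ charges $A_i^+$. It multiplies $A_i^\pm$ by $2^{\pm1}$ and each $B^\pm_{J,i'}$ by $2^{\pm T_J(i',i)}$.
- The letter $\#$ charges $\sum_iA_i^-$ and performs the current instruction's operation on the price, including a payment.

All updates and charges are linear with non-negative dyadic coefficients. They depend on the letter and on the state of a fixed finite automaton, which checks well-formedness and remembers the current instruction. To remove this dependence, take one copy of the registers for each state of that automaton, and keep all copies but the current one at zero.

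Deviations of size about $k$ in step $k$ are affordable. The next lemma shows that the growing unit absorbs them.

**Lemma 5.3.** *If a well-formed sequence of complete steps costs less than $H$, then its instructions form a run of $\mathcal U$ on input $n$.*

*Proof.* For each step $j$, (4) gives $\eta_j2^{|\Delta_j(i)|}<H$, so $|\Delta_j(i)|<h+j$.

Fix one counter, and let $\gamma_j\in\mathbb Z$ be its value after $j$ instructions, ignoring tests and signs. Then $|\gamma_j|\le n+j$. Let $e_j$ and $y_j$ be the entries of $\ell_j$ for the unit and for this counter, and let $\Delta^e_j$ and $\Delta_j^y$ be their deviations. The error $\xi_j=y_j-\gamma_je_j$ satisfies $\xi_0=0$, and
$$\xi_j=2\xi_{j-1}+\Delta_j^y-\gamma_j\Delta^e_j,\qquad e_j=2e_{j-1}+\Delta_j^e .$$
Dividing by $2^j$ and summing, the definition of $K$ gives
$$|\xi_j|\le2^jK,\qquad e_j\ge2^j(4K-K)=3\cdot2^jK .$$

If $\gamma_j\le-1$, then $y_j\le-e_j+\xi_j<0$. This is impossible, since $y_j$ is the length of a block.

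Suppose that $I_j$ tests this counter and $\gamma_{j-1}\ge1$. Then $y_{j-1}\ge e_{j-1}+\xi_{j-1}\ge2^jK\ge h+j$. So $\ell_j(4)=-y_{j-1}+\Delta_j(4)<0$, which is again impossible. ∎

*Proof of Theorem 5.2.* Every run has an *honest* encoding, in which $\ell_k=2^k\cdot4K\cdot(1,\gamma^1_k,\gamma_k^2,0)$ for the counter values $\gamma_k^1,\gamma_k^2$. All its deviations are zero. By (4), any encoding of a run of $k$ steps costs at least its bill plus $\theta(1-2^{-k})$, and the honest encoding costs exactly that.

The honest encodings of the halting runs therefore have totals $\theta+r_i=\alpha_i<H$. Conversely, a word with total below $H$ is well formed and consists of complete steps ending in the halting vertex. By Lemma 5.3 it encodes a halting run, so its total is at least some $\alpha_i$. Thus $\alpha(\mathfrak m)=\inf_i\alpha_i$.

Every prefix of the honest encoding of the infinite run costs at most $\theta+\sup_is_i=\sup_i\omega_i$. So $\omega(\mathfrak m)\le\sup_i\omega_i<H$.

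For the converse, the words of cost at most $\omega(\mathfrak m)$ form a prefix-closed set with words of every length. By König's lemma, some infinite word has all its prefixes in this set. These prefixes are well formed, and no block is infinite. So the word is an infinite sequence of steps. By Lemma 5.3 it encodes an infinite run, and there is only one. Hence $\omega(\mathfrak m)\ge\theta+\sup_is_i=\sup_i\omega_i$. ∎

### 5.3 The Characterisation

**Theorem 5.4 (Main Theorem).** *For reals $a$ and $b$, the following are equivalent.*

1. *Either $a=b=0$, or $0<a\le b\le1$ with $a$ lower semicomputable and $b$ upper semicomputable.*
2. *Some scanning program $P$ has $\mathrm{val}(P)=a$ and $\mathrm{ta}(P)=b$.*
3. *Some one-pass program $P^-$ has $\mathrm{val}(P^-)=a$ and $\mathrm{abs}(P^-)=b$.*
4. *Some recursive program $R$ with finite data has $\mathrm{val}(R)=a$ and $\mathrm{abs}(R)=b$.*

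*Moreover, from algorithms for rational sequences $0<a_0\le a_1\le\dots\le b_1\le b_0<1$, one can compute such programs for $a=\sup_ia_i$ and $b=\inf_ib_i$. The underlying automaton then has the alphabet $\{0,1\}$ and a fixed set of states.*

*Proof.* We start with the last claim. Round $1/b_i-1$ down, and $1/a_i-1$ up, to multiples of $2^{-i-k}$, where $k$ is large enough to keep $1/b_0-1$ positive after rounding. This gives sequences $\omega_i$ and $\alpha_i$ as in Theorem 5.2, with limits $1/b-1\le1/a-1$. By Theorems 5.2 and 4.5, $\mathrm{val}(\mathcal A_{\mathfrak m})=a$ and $\mathrm{abs}(\mathcal A_{\mathfrak m})=b$.

To reach the alphabet $\{0,1\}$, fix a surjection $\{0,1\}^\kappa\to\Gamma$. Let $\mathrm{dec}$ decode a binary word block by block, dropping an incomplete last block. The new automaton has states $(q,x)$, where $x\in\{0,1\}^{<\kappa}$ is a buffer. It applies $M_\sigma$ whenever a block for $\sigma$ is completed. Its initial state is $(q_0,\varepsilon)$, and $(q,x)$ is final if $q\in F$. The value is unchanged. A certificate $f$ for the old automaton gives the certificate $f'(v)(q,x)=f(\mathrm{dec}(xv))(q)$ with the same bound. Conversely, restricting a certificate for the new automaton to empty buffers and fixed code words gives one for the old automaton. So $\mathrm{abs}$ is unchanged too, and Lemma 4.2 gives the three programs.

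This shows that the first statement implies the others when $0<a\le b<1$. If $0<a<b=1$, take the meter for $a$ and any rational in $[a,1)$. Add a letter with the identity update and no charge. This keeps $\alpha$ and makes $\omega=0$. The pairs $(0,0)$ and $(1,1)$ come from $F=\emptyset$ and $F=S$.

By Lemma 4.2, the second and third statements each imply the fourth. Assume the fourth. Then $a\le b\le1$, and Lemma 4.3 gives the semicomputability. If $a=0$, the indicator of the configurations from which a violation is reachable is a step certificate with bound $0$. So $b=0$. ∎

**Remark 5.5.** In the programs constructed, the lower bound $b$ holds for arbitrary predicates, even undecidable ones. On the other hand, by Theorem 4.5, every bound above $b$ is proved by a certificate that inspects only finitely many low-order digits of $C$. So the one-pass programs have the same limit $b$ in every predicate language that contains $X=q$, $C\le j$ and $C\equiv j\pmod{2^m}$.

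**Remark 5.6.** Two letters are necessary. With one letter, line 5 decrements a counter, and $\mathrm{abs}(\mathcal A)=\mathrm{val}(\mathcal A)$. Indeed, for a stochastic matrix $M$, the vectors $M^n\mathbf 1_F$ approach a periodic sequence $y_n$ with $y_{n+1}=My_n$. Use $M^n\mathbf 1_F$ on words of length $n<n_0$, and $\min(1,y_n+\varepsilon)$ on longer words. For large $n_0$ this is a certificate with bound at most $\mathrm{val}(\mathcal A)+\varepsilon$.

## 6 Consequences for Verification Algorithms

### 6.1 Termination and Convergence

Undecidability of provability in one proof system leaves room for a stronger method that always terminates. The next result excludes such a method.

**Corollary 6.1.** *Let $0<\varepsilon<1/2$ be rational. No algorithm halts on every scanning program, accepts all those with a ProbTA proof of $\varepsilon$, and rejects all those with violation probability above $1-\varepsilon$. The same holds for one-pass programs and finite abstractions.*

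*Proof.* Given a Turing machine, put $a_i=\varepsilon/2$ and $b_i=1-\varepsilon/2$, with two exceptions. If it outputs $0$ within $i$ steps, put $b_i=\varepsilon/2$. If it outputs $1$ within $i$ steps, put $a_i=1-\varepsilon/2$. Apply Theorem 5.4. Output $0$ gives $\mathrm{abs}=\varepsilon/2$, so $\varepsilon$ is provable. Output $1$ gives $\mathrm{val}>1-\varepsilon$. The algorithm would separate the machines with output $0$ from those with output $1$, but these two sets are recursively inseparable [25]. ∎

**Corollary 6.2.** *Fix rationals $0<a<\beta<1$. For scanning programs $P$:*

1. *Existence of a ProbTA proof of $\beta$ is $\Sigma^0_1$-complete. It is hard even under the promise $\mathrm{val}(P)=a$.*
2. *When such a proof exists, no computable function of $P$ bounds the size of the smallest one.*
3. *Whether $\mathrm{ta}(P)=\mathrm{val}(P)$ is $\Pi^0_2$-complete.*
4. *There is a single $P$ with $\mathrm{val}(P)=a$ whose set of provable rational bounds is undecidable.*

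*Proof.* For hardness we always take $a_i=a$.

1. Membership follows from Lemmas 4.1–4.3. For hardness, let $b_i=a$ if a given machine halts within $i$ steps, and $b_i=(1+\beta)/2$ otherwise.
2. A bound on the size would give a computable set $G_n$ in Lemma 4.1. Lemmas 4.2 and 4.3 would then decide the first problem. (The translations in Lemma 4.2 turn a given finite set of certificate values into a computable finite set.)
3. The two numbers are equal if and only if, for every $k$, their approximations from Lemma 4.3 eventually come within $1/k$. For hardness, let $b_i=a+(\beta-a)2^{-n_i}$, where $n_i$ is the number of elements that a given machine enumerates in $i$ steps. Then $\inf_ib_i=a$ exactly when the enumerated set is infinite, which is a $\Pi^0_2$-complete property [25].
4. Take $b\in(a,1)$ upper semicomputable but not computable. Deciding which rationals are provable would compute $b$. ∎

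The construction also says something about finite MDPs. View a probabilistic automaton as an MDP whose actions are its letters. Let $d_t$ be the optimal probability of reaching $F$ when the controller sees the state but must announce each action $t$ steps before it is executed.

**Corollary 6.3.** *Let $0<a\le b<1$, with $a$ lower and $b$ upper semicomputable. There is a finite MDP whose value without observations is $a$, while $\lim_{t\to\infty}d_t=b$.*

*Proof.* Take $\mathcal A_{\mathfrak m}$ from the proof of Theorem 5.4. As $\mathsf{bad}$ is absorbing, its value without observations is $a$. Let $V_t(q,v)$ be the optimal value at state $q$ with pending actions $v\in\Gamma^t$, so that $d_t=\max_vV_t(\mathsf{idle},v)$. Evaluating $V_t$ on the first $t$ letters of $w\triangleleft^t$ gives a certificate with bound $d_t$. So $d_t\ge b$.

For $b<c\le1$, take the certificate $f_s$ with bound $c$ from the proof of Theorem 4.5. It depends only on the first $s+1$ letters. So, for $t>s$, the map $(q,v)\mapsto f_s(v)(q)$ is a pre-fixed point of the Bellman operator of the delayed MDP. Hence $d_t\le c$. ∎

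### 6.2 What Remains Decidable

Whether $\mathrm{val}(\mathcal A)<1$ is undecidable [12]. The corresponding question about provable bounds is decidable.

**Theorem 6.4.** *Given a recursive program $R$ with finite data, it is decidable whether $\mathrm{abs}(R)<1$. In particular, it is decidable whether a scanning program has a ProbTA proof of some $\beta<1$.*

*Proof.* A *forcing* is a pair of disjoint sets $Z_L,Z_R$ of coin configurations. Write $Z=Z_L\cup Z_R$. A path *obeys* the forcing if it goes left from $Z_L$ and right from $Z_R$. The forcing has *cost at most $n$* if every obeying path from the initial configuration avoids violation and visits $Z$ at most $n$ times. We claim that $\mathrm{abs}(R)<1$ exactly when some forcing has finite cost.

Let $f$ be a step certificate with bound below $1$. If one successor of a coin configuration $s$ has a value above $f(s)$, the other has a value below $f(s)$, and we force that one. Along obeying paths, $f$ never increases, and it decreases after each visit to $Z$. So the cost is at most the size of the range of $f$.

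Conversely, take a forcing of cost at most $n$. If $s$ is reachable by an obeying path, let $d(s)\le n$ be the largest number of visits to $Z$ on an obeying path from $s$, and put $f(s)=1-2^{-d(s)}$. Put $f(s)=1$ otherwise. At a reachable $s\notin Z$, no successor has a larger value. At a reachable $s\in Z$ with forced successor $s'$, we have $d(s)=d(s')+1$, so $f(s)=(f(s')+1)/2$. Thus $f$ is a step certificate with bound below $1$. This proves the claim.

We now use cost MSO, which extends MSO by atoms $|Y|\le N$ in positive positions. Colcombet and Löding [4] proved that, for a sentence $\psi(N)$ of this logic, it is decidable whether some $n$ makes $\psi(n)$ true in all finite trees.

A finite non-empty set $U$ of stacks that is closed under popping is a finite tree. Restrict all paths to configurations with stack in $U$. A forcing then has cost at most $N$ exactly when the following hold for obeying paths.

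- No violating configuration is reachable.
- No reachable element of $Z$ lies on a cycle.
- Every set of reachable elements of $Z$ that is linearly ordered by reachability has at most $N$ elements.

A set of configurations is a tuple of subsets of $U$, one for each control state, and reachability is MSO-definable. Bounding each component by $N$ changes the bound only by a constant factor. So we can decide whether one $n$ bounds the least cost for all $U$.

If a forcing of cost at most $n$ exists on the whole graph, its restrictions work for all $U$. Conversely, take forcings of cost at most $n$ for the sets of stacks of height at most $1,2,\dots$, and pass to a pointwise convergent subsequence. A finite path that obeys the limit also obeys almost all members of the subsequence, with the same visits to $Z$. So the limit has cost at most $n$. ∎

This procedure accepts every scanning program with a proof of some bound below $1$, and rejects every one with violation probability $1$. So Corollary 6.1 fails if "above $1-\varepsilon$" is replaced by "equal to $1$".

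## 7 Related Work

***Abstraction of Probabilistic Programs.*** The closest work is that of Li, Han and He [17], from which we take violating modules, their MDP upper bound and the question of termination. The approach is developed further in [18]. Our results do not contradict the completeness theorem of [17], whose quantitative premise is semantic. They describe what remains when that premise is checked on a finite MDP. They also apply to probabilistic predicate abstraction [14] and to upper bounds on maximal probabilities from game abstractions [15]. Decisiveness [1, 2] gives conditions under which finite approximations do converge. For recursive programs without non-determinism, Winkler and Katoen [26] certify upper bounds through polynomial inequalities, which are not finite abstractions in our sense.

***Probabilistic Automata.*** Condon and Lipton [5] and Madani et al. [19] showed that the value cannot be approximated. Those results give no finite certificates for the instances of low value, and such certificates are what Corollary 6.1 requires. We borrow two devices from this line of work, both going back to Freivalds [11]: repeating a round that rarely reaches a decision, and comparing lengths through $2^m+2^{-m}\ge2$. Our rounds are examples of the leaks studied in [9]. The new steps are the formula for $\mathrm{abs}$ in terms of infinite words, and an encoding that is checked on every prefix and whose honest form is exactly optimal.

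Chadha et al. [3] approximate sets of *inputs* by regular languages, and show that this kind of approximability is not recursively enumerable. We approximate sets of *traces*, and provability is recursively enumerable. The inseparability theorem of [8] concerns value $1$ when the transition probabilities are unspecified. A recent class of partially observable MDPs with approximable values is given in [7].

***Existence of Invariants.*** Whether an invariant of a given shape exists is undecidable for polyhedra [21] and for semilinear sets [10], in suitable classes of programs. Regular separability of visibly pushdown languages is undecidable as well [16]. The first part of Corollary 6.2 is of this kind. Corollary 6.1 also rules out terminating methods that use other certificates.

## 8 Conclusion

For scanning programs and for recursive programs with finite data, we have determined all pairs of a violation probability and the best bound given by finite abstraction. Apart from the case of probability zero, the two numbers are constrained only by their order and their semicomputability. Hence no sound verifier for these programs both terminates and proves everything that a finite abstraction proves, although the existence of a non-trivial provable bound is decidable.

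Two cases are not settled here. For violating modules on one-pass programs, where the trace does not show the unread input, only our lower bound on the provable thresholds applies. We also do not know whether $\mathrm{abs}$ is computable for general one-counter programs.
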